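# Visibility and identifiability for the wandering quarter sampling scheme

Claude

*Autonomous unpublished manuscript*

In wandering quarter sampling, an observer walks from each object to the nearest object in a cone of fixed bearing. We ask what proportion of a population can be reached from distance $r$ or more, if both the starting point and the bearing may be chosen with full knowledge of the pattern. For a homogeneous planar Poisson process, and a cone of semi-angle at most $\pi/4$, we show that this proportion is of exact order $1/\log r$. With the bearing fixed, it is of order $r^{-1/2}$. In particular, almost surely no bearing admits a doubly infinite chain. For the same cone angles, we deduce that any stationary simple point process of finite intensity can be disguised as a Poisson process of any prescribed intensity. After arbitrarily few points per unit area are added and deleted, the chain with any given starting point and bearing almost surely merges with a chain of the Poisson process. Hence no estimator of intensity based on a single chain is consistent for all stationary, isotropic processes with finite range of dependence.

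*Keywords:* coalescence; consistency; exceptional direction; intensity estimation; navigation; Poisson process; wandering quarter sampling

## 1. Introduction

The wandering quarter method of Catana (1963) saves effort in the field by letting each sampled tree select the next. Hall, Melville and Welsh (2001) developed estimators and bootstrap confidence intervals for the method under a Poisson model. For other populations they proposed simulating from a model to correct bias, and suggested that the data would probably support estimation of the intensity but of little else.

The method has a feature that does not show in the distribution of a single Poisson chain: different chains merge. Long chains therefore follow a limited system of routes, and trees away from these routes are never sampled. A natural remedy is to vary the sampling direction, since each direction has its own routes and there is a continuum of directions. This raises the question of how much of the forest lies on a long route in at least one direction.

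In this paper we answer that question for Poisson patterns and cones of semi-angle $\theta\le\pi/4$, which includes Catana's choice $\theta=\pi/4$. The proportion of trees that can be reached from distance $r$ tends to zero, at the exact rate $1/\log r$. The rest of the forest can be replanted at will without affecting long chains. As a result, even the intensity cannot be estimated consistently from one chain over the class of stationary, isotropic, finitely dependent processes.

Probabilists know chains of this kind as navigations; see Bonichon and Marckert (2011) and Ghosh, Jahnel and Jhawar (2024). When the cone is a half-plane, the chains form the directed spanning forest of Baccelli and Bordenave (2007). For that model and a fixed direction, Coupier and Tran (2013) proved that chains merge and that none is doubly infinite. Coupier *et al.* (2021) obtained a $t^{-1/2}$ bound for the tail of the merging time, and our Lemma A.1 is the counterpart for narrow cones. Such results leave open what happens in exceptional directions. We know of no earlier bound for these models that tends to zero and covers all directions at once.

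The closest analogues concern exceptional times in dynamical models. Fontes *et al.* (2009) showed that walks in the dynamical discrete web are recurrent at all times. Bhatia (2025) obtained a lower bound of order $1/\log n$ for the chance that, at some time, a geodesic of length $n$ in dynamical last passage percolation passes through the origin. Here the pattern stays fixed while the cone rotates, and our main task is to prove the matching upper bound. On the statistical side, Baddeley and Silverman (1984) and Bedford and van den Berg (1997) gave non-Poisson processes that share a summary function with a Poisson process. Our examples reproduce the whole record of a chain after finitely many steps, and their intensity is arbitrary.

We assume $0<\theta\le\pi/4$ throughout. Hall *et al.* also allow wider cones, but these can overlap ground already searched, so that the steps are no longer independent (see Ghosh *et al.* 2024). We do not treat that case. We work in the whole plane, so there are no edge effects.

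Section 2 gives the definitions and the replanting construction. Section 3 states the result on visibility, and Section 4 its consequences for estimation. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Chains and paths

Measure bearings clockwise from the vertical, and define the cone with apex $z$ and bearing $u$ by
$$\Gamma_u(z)=\{z+\rho(\sin\phi,\cos\phi):\rho>0,\ |\phi-u|\le\theta\}.$$
A *$u$-chain* in a locally finite pattern is a sequence of vertices $P_0,P_1,\dots$ in which $P_0$ is any location, and $P_i$ is a point of the pattern in $\Gamma_u(P_{i-1})$ nearest to $P_{i-1}$. In a tie, any choice is allowed. The polygonal line through the vertices is a *$u$-path*. Put $X_i=|P_i-P_{i-1}|$. The $i$th *sector* consists of the points of $\Gamma_u(P_{i-1})$ at distance at most $X_i$ from $P_{i-1}$.

Two geometric properties will be used repeatedly.

**(G1)** If $y$ lies strictly between $P_{i-1}$ and $P_i$ on the path, then $y,P_i,P_{i+1},\dots$ is a chain with no tie at $y$. Its first sector lies in the $i$th sector of the original chain. This holds because $\Gamma_u(y)\subset\Gamma_u(P_{i-1})$, and the two discs concerned are internally tangent at $P_i$.

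**(G2)** If $z\in\Gamma_u(x)$ and $y\in\Gamma_u(z)$, then $|y-x|>\max(|z-x|,|y-z|)$, because $2\theta\le\pi/2$. Hence $\Gamma_u(P_i)$ misses the first $i$ sectors. Whether $P_0,\dots,P_i$ begins a chain therefore does not depend on the pattern in $\Gamma_u(P_i)$.

Let $\Pi$ be a homogeneous Poisson process of intensity $\lambda$. By (G2), a chain in $\Pi$ with non-random start and bearing has independent, identically distributed steps. Their directions are uniform in the cone, and $\lambda\theta X_i^2$ is standard exponential. If $N$ steps are completed within distance $w$ in the sampling direction, the simple estimator of Hall *et al.* is
$$\hat\lambda_{\rm simp}=N\Big/\Big(\theta\sum_{i=1}^N X_i^2\Big).\tag{2.1}$$

### 2.2. The visible set

For an interval $I$ of bearings, let $U_r(I)$ be the set of locations $y$ that are a vertex of some chain in $\Pi\cup\{y\}$ with bearing in $I$ and $|P_0-y|\ge r$. Thus a tree planted at $y$ could be sampled from distance $r$ or more. When all bearings are allowed we write $U_r$, and call this the *visible set*. Put
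$$p(r)=P(0\in U_r),\qquad p_0(r)=P\{0\in U_r(\{0\})\}.$$
By Mecke's formula, recalled in Section A.1, $\Pi\cap U_r$ has intensity $\lambda p(r)$. So $p(r)$ is both the proportion of area and the proportion of trees that are visible.

By (G1) we may require $|P_0-y|=r$ in the definition. By (G2), all the sectors involved then lie within $2r$ of $y$. Whether $y\in U_r$ is therefore determined by the points of $\Pi$ within $2r$ of $y$.

### 2.3. Replanting

Let $\Phi$ be a stationary simple point process of finite intensity $\kappa$, independent of $\Pi$. We use $\Pi$ on the visible set and $\Phi$ elsewhere:
$$\Psi=(\Pi\cap U_r)\cup(\Phi\setminus U_r).\tag{2.2}$$
The construction does not refer to the observer's starting point or bearing.

## 3. Theoretical properties of the visible set

**Theorem 3.1.** *Let $0<\theta\le\pi/4$. There are constants $0<c<C<\infty$, depending only on $\theta$, such that whenever $\lambda^{1/2}r\ge2$,*
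$$\frac{c}{\log(\lambda^{1/2}r)}\le p(r)\le\frac{C}{\log(\lambda^{1/2}r)},\tag{3.1}$$
$$c\,(\lambda^{1/2}r)^{-1/2}\le p_0(r)\le C\,(\lambda^{1/2}r)^{-1/2}.\tag{3.2}$$
*In particular, with probability one, $\Pi$ contains no doubly infinite chain with any bearing.*

The last assertion follows because the vertices of such a chain belong to $\bigcap_r(\Pi\cap U_r)$, which has intensity zero.

To see informally why the problem is delicate, take $\lambda=1$. Chains of length $r$ can distinguish bearings about $r^{-1/2}$ apart. There are thus about $r^{1/2}$ effectively different bearings, and by (3.2) each reaches a proportion $r^{-1/2}$ of the trees. If these sets of trees were independent, $p(r)$ would stay bounded away from zero.

However, paths whose bearings differ by $\delta$ tend to share about $\delta^{-2}$ trees when they cross. Let $g$ be the proportion of trees reached by a window of $\delta$ bearings, divided by $\delta$. We show that sharing reduces $g$ by at least a constant multiple of $g^2$ each time the window is widened fourfold. There is room for a number of widenings of order $\log r$, and the recursion is the one familiar from critical branching processes.

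The same logarithm occurs in Kakeya's problem, for the least area of a union of thin rectangles pointing in all directions (Córdoba 1977; Keich 1999). Our lower bound adapts Córdoba's second-moment argument.

## 4. Consequences for intensity estimation

A point process has *finite range of dependence* if its restrictions to any two sets more than some fixed distance apart are independent.

**Theorem 4.1.** *Let $0<\theta\le\pi/4$ and $r>0$, and define $\Psi$ by (2.2).*

*(i) The process $\Psi$ is stationary and simple, with intensity $\lambda p(r)+\kappa\{1-p(r)\}$. Its symmetric difference with $\Phi$ has intensity $(\lambda+\kappa)p(r)$. It is isotropic if $\Phi$ is, and has finite range of dependence if $\Phi$ has.*

*(ii) Fix a starting point and a bearing. With probability one, the chains in $\Psi$ and in $\Pi$ coincide after finitely many initial vertices are removed from each, however ties are broken. With positive probability they are identical.*

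By (3.1), the difference between $\Phi$ and $\Psi$ can be made as sparse as we please, whatever the values of $\kappa$ and $\lambda$.

**Corollary 4.2.** *Let $0<\theta\le\pi/4$, and let $\lambda,\lambda'>0$ be distinct. There is a stationary, isotropic process $\Psi$, with finite range of dependence and intensity $\lambda'$, such that the following hold for a single chain with fixed start and bearing, as $w\to\infty$.*

*(i) Under $\Psi$, $\hat\lambda_{\rm simp}\to\lambda$ almost surely.*

*(ii) Every estimator computed from the chain, possibly with auxiliary randomization, that is consistent for the Poisson process of intensity $\lambda$ is inconsistent for $\Psi$.*

Part (ii) covers bootstrap-corrected estimators. It does not count against such corrections when the assumed model is right. It shows that stationarity, isotropy and short-range dependence cannot replace the model.

Independent starting points would reveal the true intensity, because Korolyuk's theorem gives $P(X_1\le a)\sim\lambda'\theta a^2$ as $a\to0$. These point-to-object distances are the measurements on which the wandering quarter method economizes.

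The results are asymptotic, and we have not determined whether $p(r)\log r$ converges. The lower bound in (3.1) shows that construction (2.2) needs $r$ exponentially large in $1/\epsilon$ if only $\epsilon$ points per unit area are to be changed. If the bearing $u$ is known in advance, the same proof works with $U_r(\{u\})$ in place of $U_r$. Then $r$ of order $\epsilon^{-2}$ suffices, but isotropy is no longer guaranteed.

## Appendix: Proofs

### A.1. Notes on the proofs

By scaling, take $\lambda=1$ until Section A.6. Constants $c,C>0$ depend only on $\theta$ unless indicated, and may change from line to line. Mecke's formula (Last and Penrose 2017, Chapter 4) states that, for $F\ge0$,
$$E\sum F(z_1,\dots,z_k,\Pi)=\int EF(z_1,\dots,z_k,\Pi\cup\{z_1,\dots,z_k\})\,dz_1\cdots dz_k,$$
where the sum is over $k$-tuples of distinct points of $\Pi$.

Write points as $(x,t)$ and call $t$ the height. By rotation invariance, we need only consider bearings in $[-\beta,\beta]$, where $\beta=\pi/12$. Every step then makes an angle of at most $\pi/3$ with the vertical. A path is thus a graph $x=\gamma(t)$ with Lipschitz constant at most 2, or at most 1 when $u=0$. Almost surely there is no tie, for any bearing, at a point of $\Pi$ or at a given non-random start.

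*Ordering.* In any pattern, let $\gamma$ and $\gamma'$ have bearings $u\le u'$, and suppose that at least one of them has no ties. Then
$$\gamma(s)\le\gamma'(s)\quad\text{implies}\quad\gamma(t)\le\gamma'(t)\ \text{ for all }t\ge s.\tag{A.1}$$
Otherwise the paths leave a common point with $\gamma$ heading strictly to the right of $\gamma'$. Both next vertices then lie in both cones at that point. By (G1) they are equidistant from it, which is a tie for both paths.

Note also that a point of the pattern lying on a path must be a vertex. So a path trapped between two others visits all their common vertices.

*Single paths.* For a chain from the origin with bearing $u$, Chernoff's bound gives
$$P\{\text{height of }P_k\notin[ck,Ck]\}\le Ce^{-ck}.\tag{A.2}$$
For $t\ge1$ and $a>0$,
$$P\Big\{\sup_{s\le t}|\gamma(s)-s\tan u|>a\Big\}\le C\exp(-ca^2/t).\tag{A.3}$$
To see this, note that we may assume $a\le3t$. By (A.2), only the first $Ct$ steps matter, outside an event of probability $Ce^{-ct}$. At the vertices, $\gamma(s)-s\tan u$ is a symmetric random walk with sub-Gaussian steps, and the maximal inequality applies.

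Similarly, if $u=bL^{-1/2}$ with $b$ fixed, Donsker's theorem and the law of large numbers show that $L^{-1/2}\gamma(L\,\cdot)$ converges weakly, as $L\to\infty$, to a non-degenerate Brownian motion with drift $b$.

*Decoupling.* Let $L$ be large and put $h=\log L$. Call a quantity *negligible*, written $O(L^{-\infty})$, if it is $O(L^{-k})$ for every $k$. Outside an event of negligible probability, every sector of radius $h$ with apex in $[-L^{10},L^{10}]^2$ contains a point of $\Pi$. This is because each such sector contains a square from a fixed grid of side $ch$.

Say that a random variable is *attached* to a subset $D$ of $[-L^{10},L^{10}]^2$ if it is determined by $\Pi\cap D$ and the nearest points in the cones with apex in $D$. By (G1), this covers any function of the portions of paths lying in $D$.

Suppose that two or three variables $F_j$ are attached to sets more than $2h$ apart. Suppose also that their sixth moments are bounded by a fixed power of $L$. Then
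$$E\prod_jF_j=\prod_jEF_j+O(L^{-\infty}).\tag{A.4}$$
Indeed, independently for each $j$, resample $\Pi$ outside the $h$-neighbourhood of the $j$th set. This produces independent copies of the $F_j$ that equal the originals outside an event of negligible probability. Hölder's inequality gives (A.4).

In every application the variables are bounded by a power of $L$, or by the number of points of $\Pi$ in a region of polynomial size. We only ever sum polynomially many of the error terms.

### A.2. Merging of chains with a common bearing

Let $f_u(d,t)$ be the probability that the $u$-paths from $(0,0)$ and $(d,0)$ are still apart at height $t$. Put $\mathcal R=[-2L^{1/2},2L^{1/2}]\times[0,h]$.

**Lemma A.1.** *Uniformly in $|u|\le\beta$, we have $f_u(d,t)\le C(1+d)t^{-1/2}$. For large $L$, the $u$-chains starting from the points of $\Pi\cap\mathcal R$ have, in expectation, at most $CL$ distinct vertices of height at most $2L$.*

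*Proof. Step 1.* We first show that, for $0<\epsilon\le1$,
$$\limsup_{T\to\infty}f_0(\epsilon T^{1/2},T)\le C\epsilon^{2/3}.\tag{A.5}$$
Let $\gamma\le\gamma'$ be the two paths and put $G=\gamma'-\gamma$. By symmetry $EG(T)=\epsilon T^{1/2}$, and by (A.3) $EG(T)^4\le CT^2$. Since $G\ge0$, Hölder's inequality gives
$$EG(T)^2\le\{EG(T)\}^{2/3}\{EG(T)^4\}^{1/3}\le C\epsilon^{2/3}T.$$

Let $\mathcal F_t$ be generated by the points of height at most $t$. Say that a step *reaches* $t$ if it begins at a height $s\le t$ and has length at least $t-s$. Let $M_t$ be the greatest length of such a step in either chain. The expected number of vertices in a unit interval of heights is bounded, so
$$P(M_t>a)\le C\sum_{j\ge0}e^{-\theta\max(a,j)^2}\le Ce^{-ca^2}.$$

Let $Z_t$ be the abscissa at which the first step of $\gamma$ reaching $t$ begins. It is $\mathcal F_t$-measurable. For $t\le T$, let $t'$ be the smaller of $T$ and the height of the first vertex of $\gamma$ above $t$. Then
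$$|\gamma(t)-Z_t|\le M_t,\qquad|\gamma(t')-Z_t|\le2M_t.$$
Given $\mathcal F_t$ and the chain up to that vertex, the pattern in its cone is still Poisson, by (G2). By symmetry, $E\{\gamma(T)-\gamma(t')\mid\mathcal F_t\}=0$. The same holds for $\gamma'$.

It follows that the martingale $E\{G(T)\mid\mathcal F_t\}$ differs from $G(t)$ by at most $C$ in $L^2$. Its increments are orthogonal. Hence, for $m\ge1$ and $n=\lfloor T/m\rfloor$,
$$\sum_{k<n}E\{G(km+m)-G(km)\}^2\le C\epsilon^{2/3}T+Cn.\tag{A.6}$$

Take $m$ large, and put $\ell=m^{1/4}$ and $H_t=\{M_t\le\ell\}$. The event $H_t$, and on it the values $\gamma(t)$ and $\gamma'(t)$, are $\mathcal F_{t+\ell}$-measurable. We condition on $\mathcal F_{t+\ell}$ and distinguish two cases within $H_t$.

Suppose first that $G(t)>10m$. Start auxiliary paths at $(\gamma(t)+\ell,t+\ell)$ and $(\gamma'(t)-\ell,t+\ell)$. Up to height $t+m$ they are confined to regions at least $8m$ apart. Apply (A.4) with $L=m$, and the central limit theorem. With conditional probability at least $c$, the first path moves left and the second moves right, each by at least $m^{1/2}$. By (A.1), $G$ then increases by at least $2m^{1/2}-2\ell\ge m^{1/2}$. Therefore
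$$E\{G(t+m)-G(t)\}^2\ge cm\,P\{H_t,\ G(t)>10m\}.$$

Suppose next that $0<G(t)\le10m$. Both paths cross height $t+\ell$ within $11m$ of $y=(\gamma(t),t+\ell)$. Choose $A$ large, depending on $m$. With conditional probability $c_m>0$, the upper half-disc of radius $3A$ about $y$ contains exactly one point of $\Pi$, and that point is within distance 1 of $y+(0,A)$. Both paths then visit it. Thus $P\{H_t,\ 0<G(t)\le10m\}$ is at most $c_m^{-1}$ times the probability that the merging height lies in $(t,t+\ell+A+1]$. The sum of these bounds over $t=km$ is at most a constant $C_m$.

Combining the two cases with (A.6), we obtain
$$nf_0(\epsilon T^{1/2},T)\le\sum_{k<n}P\{G(km)>0\}\le Cne^{-c\ell^2}+C_m+\frac{C(\epsilon^{2/3}T+n)}{m}.$$
Divide by $n$, let $T\to\infty$, and then let $m\to\infty$. This proves (A.5).

For general $u$, draw the line perpendicular to the bearing through the more advanced of the two starts. Both paths cross this line within $2d$ of that start. Rotating coordinates and using (A.1) gives $f_u(d,t)\le f_0(4d,t/4)$ for $t\ge4d$. We may therefore fix $\epsilon_0>0$ such that
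$$f_u(2\epsilon_0t^{1/2},t/2)\le1/4$$
for all large $t$ and all $|u|\le\beta$.

*Step 2.* We now use a block argument of the kind introduced by Bramson and Griffeath (1980). Let $S$ be either $\Pi\cap\mathcal R$ or the set of points $(j,0)$ with $j=0,\dots,\lfloor L^{1/2}\rfloor$. Let $\nu(t)$ be the number of distinct positions at height $t$ of the $u$-paths from $S$.

For $L^{1/8}\le t\le3L$, divide the line at height $t$ into intervals $Q$ of length $\epsilon_0t^{1/2}$. Let $\nu(t,Q)$ count the positions in $Q$. Start two paths at height $t+3h$, at horizontal distance $6h$ outside the two ends of $Q$, and let $B_Q$ be the event that they are still apart at height $2t$. Then $P(B_Q)\le1/4$, and by (A.1),
$$\nu(2t)\le\sum_Q1\{\nu(t,Q)>0\}+\sum_Q\nu(t,Q)1_{B_Q}.$$
By (A.1) and (A.3), all the positions at height $t$ lie in an interval of expected length at most $CL^{1/2}$. Applying (A.4) to the second sum, we find
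$$E\nu(2t)\le C(L/t)^{1/2}+\tfrac14E\nu(t).$$
Iterating from a height in $[L^{1/8},2L^{1/8})$, where $\nu\le|S|$, gives
$$E\nu(t)\le C(L/t)^{1/2}+4L^{1/4}t^{-2}E|S|,\qquad L^{1/8}\le t\le3L.\tag{A.7}$$

For the second choice of $S$, we have $E\nu(L)=1+\lfloor L^{1/2}\rfloor f_u(1,L)$. So (A.7) gives $f_u(1,L)\le CL^{-1/2}$. Since $f_u(d,t)\le\lceil d\rceil f_u(1,t)$, the first assertion follows.

For $S=\Pi\cap\mathcal R$ we have $E|S|=4hL^{1/2}$, and (A.7) gives $\int_0^{2L+1}E\nu(t)\,dt\le CL$. Let $V$ be the set of vertices to be counted. The steps leaving distinct points of $V$ do not overlap, so
$$\sum_{z\in V}\min(1,\text{height gained by the step from }z)\le\int_0^{2L+1}\nu(t)\,dt.$$
By (G2), membership of $z$ in $V$ depends only on the pattern outside $\Gamma_u(z)$. Mecke's formula therefore shows that the left side has expectation at least $cE|V|$. ∎

### A.3. The effect of changing the bearing

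We bound the set swept out by rotating chains by counting their individual changes of route. Bhatia (2025) uses the same idea for geodesics under resampling.

**Lemma A.2.** *Let $S$ be $\{0\}$ or $\Pi\cap\mathcal R$, and let $T\ge1$. Let $V(u)$ be the set of vertices of height at most $T$, starts included, of the $u$-chains from $S$. For an interval $I\subset[-\beta,\beta]$, the expected number of points belonging to $V(u)$ for some but not all $u\in I$ is at most*
$$CT^{1/2}\int_IE|V(u)|\,du.$$

*Proof.* Say that $(z,a)$, with $z\in\Pi\cup S$, is a *switch* at bearing $u$ if $a$ is the nearest point of $\Pi$ in $\Gamma_u(z)$ and lies on a boundary ray of that cone. The successor of $z$ changes only at switches. On one side of the switching bearing it is $a$, and on the other it is the nearest point $b$ in the interior of the cone.

Almost surely only finitely many switches are relevant. No two occur at the same bearing, since that would require two different pairs of points to have directions that are equal or differ by $2\theta$.

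At a switch, $V(u)$ can change only if $z\in V(u)$. It then changes only by vertices of height at most $T$ that belong to exactly one of the $u$-chains from $a$ and from $b$. Let $\Delta$ be the number of these vertices.

To apply Mecke's formula, fix $z$, $u$ and $a$, and put $\rho=|a-z|$. Condition on the sector of radius $\rho$ at $z$ containing no point of $\Pi$, an event of probability $e^{-\theta\rho^2}$. Let $a'$ be the reflection of $a$ in the axis of the cone. By (G2), the conditioning does not affect the paths from $a$ and $a'$. By Lemma A.1, they merge after advancing a distance $\zeta$ along the axis, where
$$P(\zeta>t)\le C(1+\rho)t^{-1/2}.$$

The path from $z$ through $b$ is trapped between these two paths. Hence every vertex counted by $\Delta$ lies at most $\min(\rho+\zeta,2T)$ ahead of $z$ along the axis. Under the conditioning, the chains from $a$ and $b$ each have the usual independent steps. By (A.2),
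$$E\Delta\le C+2\sum_{k\ge1}P\{\min(\rho+\zeta,2T)\ge ck\}\le C(1+\rho)T^{1/2}.$$

The event $z\in V(u)$ depends only on the pattern outside $\Gamma_u(z)$. The empty sector and $\Delta$ depend only on the pattern inside it. Write $a-z$ in polar coordinates $(\rho,u\pm\theta)$. Mecke's formula then bounds the expected total change by
$$2\int_IE|V(u)|\,du\int_0^\infty C(1+\rho)T^{1/2}e^{-\theta\rho^2}\rho\,d\rho.\qquad∎$$

From now on, put $\delta=L^{-1/2}$.

**Lemma A.3.** *The following hold for all sufficiently large $L$.*

*(a) Let $I\subset[-\beta,\beta]$ have length $\delta$. The expected number of points of $\Pi$ with height in $(0,2L]$ that lie on some path with bearing in $I$ through $[-\frac32L^{1/2},\frac32L^{1/2}]\times\{0\}$ is at most $CL$.*

*(b) For each fixed $K\ge1$ there is $c_K>0$, independent of $L$, with the following property. With probability at least $c_K$, at least $c_KL$ points of $\Pi$ in $[-L^{1/2},L^{1/2}]\times[0,2L]$ lie on every path with bearing in $[-2\delta,2\delta]$ through $[-KL^{1/2},KL^{1/2}]\times\{0\}$.*

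*Proof.* (a) Outside an event of negligible probability, every such path has its first vertex above height 0 in $\mathcal R$. Lemmas A.1 and A.2 then give the bound $CL+CL^{1/2}\delta L\le CL$. The exceptional event contributes a negligible amount, by the Cauchy–Schwarz inequality.

(b) Let $\epsilon$ be small and put $T=\epsilon L$. From the two points $(\pm\epsilon L^{1/2},L+3h)$, start *inner* paths with bearing 0 and *outer* paths with bearings $\pm2\delta$ respectively. Follow all four through a further height $T$.

By Lemma A.1, the inner paths merge within height $T/2$ with probability at least $1-C\epsilon^{1/2}$. Apart from a further event of probability $o(1)$, they then share at least $cT$ vertices. By (A.3), they stay in $|x|\le L^{1/2}$ with probability at least $1-Ce^{-c/\epsilon}$.

By Lemma A.2, the expected number of vertices of an inner path missed by the corresponding outer path is at most $C\delta T^{3/2}=C\epsilon^{1/2}T$. By Markov's inequality, we can therefore fix $\epsilon$ so that, with probability at least $1/2$, the outer paths share $cT/2$ vertices in the required box.

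Next consider the path from $(KL^{1/2},0)$ with bearing $2\delta$. By Donsker's theorem, with probability bounded away from zero it stays to the right of $\epsilon L^{1/2}/4$ up to height $L$, and is to the left of $\epsilon L^{1/2}/2$ at that height. The mirror-image event has the same probability.

These three events are attached to sets more than $2h$ apart. By (A.4), their intersection has probability bounded away from zero. On it, (A.1) traps every path in the statement, first between the paths from $(\pm KL^{1/2},0)$ and then between the outer paths. ∎

Part (b) is a discrete form of the sticky interaction between left and right paths in the Brownian net of Sun and Swart (2008).

### A.4. Derivation of the upper bounds in (3.1) and (3.2)

For a closed interval $I$ of length $\delta$, put
$$g(\delta,r)=\delta^{-1}P\{0\in U_r(I)\}.$$
By isotropy this does not depend on the position of $I$. It is non-increasing in $r$, and subadditivity gives $g(4\delta,r)\le g(\delta,r)$.

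Let $I_+=[\delta,2\delta]$ and $I_-=[-2\delta,-\delta]$. A *cell* is a horizontal segment of length $L^{1/2}$. Let $\omega(s)$ be the probability that a given cell at height 0 is hit by some path with bearing in $I_+$ that starts at height $-s$. By (G1), $\omega$ is non-increasing.

*Step 1: from cells to points.* We claim that
$$g(\delta,2s+4L)\le C\omega(s)+O(L^{-\infty}),\qquad0\le s\le L^8.\tag{A.8}$$

Divide the line at height 0 into cells. A point of $\Pi\cap U_{2s+4L}(I_+)$ with height in $(L,2L]$ is reached by a path starting at height at most $-s$. That path hits some cell $Q$. At height $3h$, it passes through the segment obtained by raising $Q$ and extending it by $6h$ at each end.

Let $N_Q$ count the points of $\Pi$ with height in $(L,2L]$ that lie on paths through this segment with bearing in $I_+$. By (A.4) and Lemma A.3(a),
$$E[N_Q\,1\{Q\text{ is hit from height }-s\}]\le CL\omega(s)+O(L^{-\infty}).$$
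By horizontal stationarity, the left side bounds the expected number of points of $\Pi\cap U_{2s+4L}(I_+)$ in a rectangle of width $L^{1/2}$ and height $L$. That number is $L^{3/2}\delta\,g(\delta,2s+4L)$, which proves (A.8).

Taking $s=0$ gives $g(\delta,4L)\le C$. Hence $p_0(4L)\le CL^{-1/2}$, which is the upper bound in (3.2).

*Step 2: confining a path to one side.* Let $L$ be a large integer, and let $r$ be a multiple of $L$ with $L^3\le r\le L^7$. Since $\omega$ is monotone and lies in $[0,1]$, at least one of the $L$ values $s=r+L^2,r+2L^2,\dots,r+L^3$ satisfies
$$\omega(s-L^2)\le\omega(s)+L^{-1}.\tag{A.9}$$
Fix such an $s$, and note that $r\le s\le2r$.

For $K\ge14$, let $Q=[-(K+1)L^{1/2},-KL^{1/2}]\times\{0\}$. Let $E_+$ be the event that some path with bearing in $I_+$ travels from height $-s$ to $Q$ without entering $\{x>-L^{1/2}\}$. We show that, for a suitable $K$ independent of $L$,
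$$P(E_+)\ge\tfrac12\omega(s)-L^{-1}.\tag{A.10}$$

Suppose that a path $\gamma$ with bearing in $I_+$ travels from height $-s$ to $Q$, but enters that half-plane at a height in $[-\tau L,-(\tau-1)L]$. Here $\tau$ is an integer with $1\le\tau\le s/L$. The path hits a cell
$$Q_{i\tau}=[iL^{1/2},(i+1)L^{1/2}]\times\{-\tau L\},\qquad|i|\le Cs.$$

At height $-\tau L+3h$, start one auxiliary path $6h$ to the left of this cell with bearing $\delta$, and another $6h$ to its right with bearing $2\delta$. Let $L^{1/2}W_{i\tau}$ be their greatest horizontal deviation from their respective axes up to height 0. By (A.1), for $0\le v\le\tau$,
$$i+v-W_{i\tau}-1\le L^{-1/2}\gamma(-\tau L+vL)\le i+3v+W_{i\tau}+2.$$
The middle term exceeds $-1$ for some $v\le1$, and is at most $-K$ when $v=\tau$. Consequently
$$W_{i\tau}\ge\max(-i-6,\ i+\tau+K-1)\ge\tfrac14(\tau+K)+\big|i+\tfrac12(\tau+K+5)\big|.$$

Let $B_{i\tau}$ be the event that $W_{i\tau}$ is at least the last expression. By (A.3),
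$$\sum_iP(B_{i\tau})\le C\tau^{1/2}e^{-c(\tau+K)^2/\tau}\le C\tau^{1/2}e^{-c\tau-2cK}.$$
Fix $K$ so that the sum of the right side over $\tau\ge1$ is at most $1/2$. The total contribution of the terms with $\tau>L$ is negligible.

For $\tau\le L$, the cell $Q_{i\tau}$ is hit from height $-s$ with probability at most $\omega(s)+L^{-1}$, by (A.9). Moreover, (A.4) applies to this hitting event and $B_{i\tau}$. So the probability that an offending path exists is at most
$$\tfrac12\{\omega(s)+L^{-1}\}+O(L^{-\infty}).$$
Subtracting this from $\omega(s)$ proves (A.10).

*Step 3: overlap of two windows.* Let $E_-$ be the mirror image of $E_+$, which concerns bearings in $I_-$. Let $F$ be the event in Lemma A.3(b), with $K+2$ in place of $K$, translated upwards by $3h$.

The event $E_+$ is attached to a subset of $\{x\le-L^{1/2},\,t\le0\}$, the event $E_-$ to its mirror image, and $F$ to a subset of $\{t\ge3h\}$. By (A.4) and (A.10),
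$$P(E_+\cap E_-\cap F)\ge c\,\omega(s)^2-CL^{-1}.$$

On this intersection, at least $cL$ points of $\Pi$ in a fixed box of area $4L^{3/2}$ lie in both $U_r(I_+)$ and $U_r(I_-)$. Since $2s+4L\le8r$, Mecke's formula and (A.8) give
$$P\{0\in U_r(I_+)\cap U_r(I_-)\}\ge\delta\{c\,g(\delta,8r)^2-CL^{-1}\}.$$
The interval $[-2\delta,2\delta]$ is the union of four intervals of length $\delta$, two of which are $I_+$ and $I_-$. Subtracting their overlap from the union bound yields
$$g(4\delta,r)\le g(\delta,r)-c\,g(\delta,8r)^2+CL^{-1}.\tag{A.11}$$

*Step 4: iteration.* For large $n$ and $0\le k\le n$, put
$$\delta_k=4^{k-2n},\qquad L_k=\delta_k^{-2},\qquad r_k=2^{24n+3k},\qquad a_k=g(\delta_k,r_k).$$
Then $r_k$ is a multiple of $L_k$, and $L_k^3\le r_k\le L_k^7$. We have $a_0\le C$ by Step 1, and $a_{k+1}\le g(\delta_k,8r_k)\le a_k$. Also $a_{k+1}\le g(4\delta_k,r_k)$. Therefore (A.11) gives
$$a_{k+1}\le a_k-ca_{k+1}^2+C16^{-n}.$$

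Suppose that $a_n\ge1/n$. For large $n$ the last term is then at most $ca_{k+1}^2/2$, and so
$$\frac1{a_{k+1}}-\frac1{a_k}\ge\frac{c/2}{1+ca_0/2}.$$
Summing over $k$ gives $a_n\le C/n$, a bound that also holds trivially if $a_n<1/n$.

Finally, cover all bearings by $\lceil2\pi/\delta_n\rceil$ intervals of length $\delta_n$. This gives $p(2^{27n})\le7a_n\le C/n$. The upper bound in (3.1) follows because $p$ is non-increasing. ∎

### A.5. Derivation of the lower bounds in (3.1) and (3.2)

Put $J=\lfloor\beta L^{1/2}\rfloor$ for (3.1), and $J=0$ for (3.2). Consider the paths from $(iL^{1/2},0)$ with bearings $jL^{-1/2}$, for integers $0\le i\le L^{1/2}$ and $0\le j\le J$. For $v\in\Pi$ with height in $(L,2L]$, let $m(v)$ be the number of these paths that visit $v$. By the law of large numbers,
$$E\sum_vm(v)\ge c(J+1)L^{3/2}.\tag{A.12}$$

Take two of the paths, whose indices $i$ differ by $k\ge0$ and whose indices $j$ differ by $l\ge0$. Let $A$ be the event that they meet by height $2L$, and let $N^*$ be their number of common vertices up to that height. Their axes approach each other by at most $3lL^{1/2}$ over this range. So (A.3) gives
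$$P(A)\le C\exp\{-c(k-3l)_+^2\}.\tag{A.13}$$
We claim that
$$EN^*\le C\Big\{\frac{L}{(1+l)^2}+\frac{hL^{1/2}}{1+l}\Big\}P(A)+CL^{-5}.\tag{A.14}$$

Apply (A.2) to all runs of at least $Ch$ consecutive steps among the first $CL$ steps of one path. Outside an event of probability $L^{-20}$, that path has at most $C(y+h)$ vertices in every interval of heights of length $y$ within $[0,2L]$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $CL^{-5}$ to $EN^*$. This proves (A.14) when $l=0$.

For $l\ge1$, let the bearings be $u<u'$, and put $\eta=u'-u=lL^{-1/2}$. Divide the plane into unit squares. Suppose that $A$ occurs and that the first meeting is in the square whose upper side has midpoint $(x,t)$. This event is attached to heights at most $t$.

By (A.1), above height $t+3h$ the $u$-path stays to the left of an auxiliary $u$-path from $(x+7h,t+3h)$. Likewise, the $u'$-path stays to the right of an auxiliary $u'$-path from $(x-7h,t+3h)$. Let $Y$ be the largest $y\le2L$ such that, at height $t+3h+y$, the auxiliary $u$-path is not strictly to the left of the auxiliary $u'$-path. The vertices counted by $N^*$ then lie in an interval of heights of length $1+3h+Y$.

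For $y\ge28h/\eta$, the condition defining $Y$ requires one auxiliary path to deviate from its axis by at least $\eta y/4$. Applying (A.3) on dyadic ranges gives
$$P(Y>y)\le Ce^{-c\eta^2y},\qquad y\ge\max(28h/\eta,\ \eta^{-2}).$$
Hence $EY\le C(\eta^{-2}+h/\eta)$. Since $Y$ is attached to heights at least $t+3h$, we may apply (A.4) and sum over the squares. This proves (A.14).

The sum over $k$ of the bound in (A.13) is at most $C(1+l)$. Summing (A.14) over all pairs of paths therefore gives, for either choice of $J$,
$$E\sum_vm(v)^2\le C(J+1)L^{1/2}\sum_{l=0}^J\Big(\frac L{1+l}+hL^{1/2}\Big)\le C(J+1)L^{3/2}\log(J+2).$$
By (A.12) and the Cauchy–Schwarz inequality,
$$E\,\#\{v:m(v)>0\}\ge\frac{c(J+1)L^{3/2}}{\log(J+2)}.$$

These points lie in a fixed rectangle of area $CL^2$. They belong to $U_L$, and to $U_L(\{0\})$ when $J=0$. Hence $p(L)\ge c/\log L$ and $p_0(L)\ge cL^{-1/2}$ for large $L$. Monotonicity extends all the bounds of Theorem 3.1 to $r\ge2$. ∎

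### A.6. Derivation of Theorem 4.1 and Corollary 4.2

The intensities in Theorem 4.1(i) follow from Mecke's formula for $\Pi$ and the independence of $\Phi$ and $U_r$. Construction (2.2) commutes with translations and rotations. It uses $\Pi$ only within distance $2r$ of the location concerned. This gives the remaining assertions of (i).

For (ii) we use the following fact.

> Suppose that a $u$-path in $\Pi$ starts at $x$, and that $y$ is a point on it with $|y-x|\ge r$. Then the next vertex $b$ after $y$ is the unique nearest point of $\Psi$ in $\Gamma_u(y)$.

To prove it, let $z$ be the last vertex at or before $y$, and take any $y'\in\Gamma_u(y)$ with $|y'-y|\le|b-y|$. By (G1), $y'$ lies in the sector of the step from $z$ to $b$. By (G2), adding $y'$ to $\Pi$ leaves the chain up to $z$ intact, and $y'$ is then an admissible next vertex. Also $|y'-x|\ge r$, again by (G2). Thus $y'\in U_r$. The whole sector from $y$ to $b$ is therefore visible, so $\Psi$ agrees with $\Pi$ there. The only point of $\Pi$ in that sector is $b$, which proves the fact.

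Every cone contains an entire chain of $\Pi$, apart from its starting point, and hence contains points of $\Psi$. So chains in $\Psi$ are well defined.

Now choose coordinates in which the given start is the origin and the bearing is 0. The paths in $\Pi$ from $(\pm(r+1),-r)$ cross height 0 on opposite sides of the origin. By the fact just proved, from that height onwards they are also paths in $\Psi$, without ties. By Lemma A.1 they merge almost surely.

By (A.1), the path from the origin in $\Pi$ is trapped between these two paths, and so is every path from the origin in $\Psi$. All of them pass through the merging point and coincide afterwards.

With positive probability, the only point of $\Pi$ within $2r+1$ of the origin is a point $b\in\Gamma_0(0)$ with $|b|\le1$. On this event, the path in $\Pi$ from $x=-rb/|b|$ passes through the origin during its first step. The fact above then shows that the chains from the origin in $\Pi$ and in $\Psi$ are identical. This proves Theorem 4.1.

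For Corollary 4.2, use (3.1) to choose $r$ with $p(r)<\min(1,\lambda'/\lambda)$. Let $\Phi$ be a Poisson process with intensity
$$\kappa=\frac{\lambda'-\lambda p(r)}{1-p(r)}.$$
Then $\Psi$ is stationary and isotropic, has finite range of dependence, and has intensity $\lambda'$.

Changing finitely many steps does not affect the limit of (2.1). Part (i) therefore follows from Theorem 4.1(ii) and the strong law of large numbers.

For part (ii), compute the estimator from both chains, using the same auxiliary randomization. On an event of positive probability, the two estimates agree for every $w$. If the estimate from $\Pi$ converges in probability to $\lambda$, the estimate from $\Psi$ cannot converge in probability to $\lambda'$. ∎
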